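# Information Limits of Semiparametric Functional Multistate Models under Scheduled Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistate models of Alzheimer's disease aim to learn about conversion to dementia from every participant, including those who enroll with normal cognition. We study how much can be learned in the three-state functional model of Qi, Kang and Gu (2026), which has unspecified baseline intensities and a shared Gaussian random effect, when covariates are time-independent and visits follow a schedule. For any finite schedule and generic (nonanalytic) baselines, we compute the efficient information exactly. Follow-up after the first observed change of state contributes only what it would in a nonparametric regression on the two risk scores. It adds no information on the scale of the imaging effects and, for Gaussian covariates, none on the variance of the random effect. We also prove a minimax lower bound for the coefficient of the second transition. If a fraction $\rho$ of $n$ participants enroll in the intermediate state and visits deviate from schedule by $\eta$ in root mean square, the effective sample size is at most $(1+n\rho+n\eta^2)n^{o(1)}$. This order is attained in a submodel with small independent deviations. When $\rho=\eta=0$, no polynomial rate holds uniformly, even for Gaussian images that identify the coefficient.

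## 1. Introduction

Cohort studies of Alzheimer's disease classify participants at periodic visits as cognitively normal (CN), mildly impaired (MCI), or having Alzheimer's dementia (AD). A multistate analysis promises two gains over separate analyses of the two transitions. Participants who enroll as CN and develop MCI should be informative about conversion to AD. Participants seen to make both transitions should be informative about the dependence between them.

Early methods for such data used parametric intensities (Kalbfleisch and Lawless, 1985). Gu et al. (2024) allowed unspecified baseline intensities and Gaussian random effects, and established efficient estimation at the rate $n^{-1/2}$. Qi, Kang and Gu (2026) added a functional imaging covariate and stated a slower polynomial rate. Both theories require that the initial state range over all nonabsorbing states and that the visit times have smooth densities. They do not say what happens as a design approaches a fixed schedule, or as enrollment concentrates on healthy participants.

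The closest results for fixed observation times concern a single spell. An (2004) showed that unspecified baselines are not identified in a competing-risks model with grouped data, while Brinch (2011) used continuous covariates to identify the grouped mixed proportional hazards model. Singular information is known to arise when the law of the random effect is unrestricted (Hahn, 1994; Ridder and Woutersen, 2003; Chamberlain, 2010). Here that law is Gaussian, and our lower bound holds even if it is known.

We obtain two main results for the three-state model with time-independent covariates. First, for any finite schedule and generic baselines, we compute the efficient information in every direction. The second promised gain vanishes for Gaussian covariates, and the first does not extend to the scale of the effects. The formula fails for a gamma frailty. Second, for covariates with exponential moments, we prove a minimax lower bound that covers random visit times and mixed enrollment. For a CN cohort seen on schedule, it is of order $\exp\{-C(\log n\log\log n)^{1/2}\}$. Thus no estimator can extend the polynomial rate of Qi, Kang and Gu uniformly to that design. To our knowledge, both results are new.

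Showing that nuisance scores fill a whole space is a classical strategy for mixture models (Bickel et al., 1993; see also Bonhomme, 2012, and Chen and Santos, 2018). So is matching finitely many moments to obtain a lower bound (Lepski, Nemirovski and Spokoiny, 1999). The difficulty here is that one function of time must reproduce perturbations at all later visits and all covariate values simultaneously. We resolve it with a theorem of Borel (1897) on entire functions and a quantitative analytic continuation argument.

## 2. Motivation

The Alzheimer's Disease Neuroimaging Initiative (ADNI) schedules visits about six or twelve months apart. The cohort analyzed by Qi, Kang and Gu has 205 baseline-CN and 350 baseline-MCI participants. They estimate the random-effect variance as 0.261, with standard error 0.212, and attribute the imprecision to having only 17 participants with both transitions observed. We ask what such participants contribute.

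Consider someone who is CN at one visit and MCI at the next. Without a random effect, later follow-up is an ordinary grouped survival observation. With one, its law depends on the random effect among those who entered MCI between the visits and were still there at the second. This selection depends on the relative timing of the two baseline intensities within the interval, and the model leaves that timing free. Every later visit therefore inherits an infinite-dimensional nuisance parameter.

## 3. Methods

### 3.1. Model setup

Let states 1, 2 and 3 denote CN, MCI and AD. Collect the baseline scalar covariates and the image in $W=(X,M)\in\mathbb R^d\times L_2(\mathcal V)$, and their coefficients in $\alpha_{jk}=(\gamma_{jk},\beta_{jk})$. The two risk scores are $U=\langle\alpha_{12},W\rangle$ and $V=\langle\alpha_{23},W\rangle$.

Let $S_0\in\{1,2\}$ be the initial state, let $\rho=P(S_0=2)$, and let $b\sim N(0,\sigma^2)$ be independent of $(W,S_0)$. Given $(W,S_0,b)$, the process is Markov on $[0,\tau]$ with intensities
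$$
h_{12}(t)e^{U+b}\quad\text{and}\quad h_{23}(t)e^{V+b}. \tag{1}
$$
Write $H_{jk}(t)=\int_0^th_{jk}(s)\,ds$, $L(x)=E\exp(-xe^b)$ and $K=-L'$. The law of $(W,S_0)$ does not depend on the parameters and may be taken as known.

### 3.2. Scheduled observation

Visits are scheduled at $0=t_0<t_1<\dots<t_Q\le\tau$. Let $I$ index the first visit at which the state differs from $S_0$, and $J$ the first visit in state 3. Each equals $Q+1$ if there is no such visit. The data are $O=(W,S_0,I,J)$.

We compare $O$ with the *first-exit data* $O^\circ=(W,S_0,I)$. These form two single-endpoint samples, with $P(I>q\mid W,S_0)$ equal to $L\{e^UH_{12}(t_q)\}$ or $L\{e^VH_{23}(t_q)\}$. Their law depends only on
$$
\vartheta=\big(\alpha_{12},\alpha_{23},\sigma,\{H_{12}(t_q),H_{23}(t_q)\}_{q=1}^Q\big).
$$
The rest of the likelihood is determined by $F_{iq}=P(I=i,J>q\mid U=u,V=v,S_0=1)$ for $i\le q\le Q$, where
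$$
F_{iq}(u,v)=\int_{t_{i-1}}^{t_i}e^uK\big[e^uH_{12}(s)+e^v\{H_{23}(t_q)-H_{23}(s)\}\big]\,dH_{12}(s). \tag{2}
$$

We also consider observed random visit times $0=\tau_0<\tau_1<\dots<\tau_Q\le\tau$, independent of $(W,S_0,b)$ and of the disease process. We then put $\eta^2=E\max_q(\tau_q-t_q)^2$.

### 3.3. Efficient information

A *submodel* has parameters $\alpha_{jk}+\epsilon\dot\alpha_{jk}$, $\sigma+\epsilon\dot\sigma$ and $H_{jk}+\epsilon\dot H_{jk}$, where $\dot H_{jk}\in C^1[0,\tau]$ and $\dot H_{jk}(0)=0$. It determines a direction $\dot\vartheta$. Let $\mathcal I(\dot\vartheta)$ be the infimum of the Fisher information in $O$ over submodels with this direction. Let $\mathcal I^\circ(\dot\vartheta)$ be the Fisher information in $O^\circ$.

For a smooth real functional $\psi(\vartheta)$ with directional derivative $\dot\psi$, put
$$
\mathcal B(\psi)=\sup_{\dot\vartheta:\,\dot\psi\ne0}\dot\psi^2/\mathcal I(\dot\vartheta),
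$$
and define $\mathcal B^\circ(\psi)$ likewise. By the convolution theorem (van der Vaart, 1998, Chapter 25), every regular $n^{1/2}$-consistent estimator of $\psi$ has asymptotic variance at least $\mathcal B(\psi)$. None exists if $\mathcal B(\psi)=\infty$.

## 4. Asymptotic theory

The conditions are listed in Section S.1. Condition 1 asks for $\sigma>0$, square-integrable covariates, and positive continuous baseline intensities. Condition 2 asks that, on part of each interval between visits, $H_{23}$ be a nowhere analytic function of $H_{12}$. Every pair of baselines satisfies it after an arbitrarily small perturbation that leaves $\vartheta$ unchanged.

Let $\widetilde W=W-E(W\mid U,V,S_0)$. Let $\lambda$ be the conditional log-likelihood of $J$ given $(I,S_0,U,V)$, with partial derivatives $\lambda_u$ and $\lambda_v$ in the risk scores.

**Theorem 1.** *Under Conditions 1 and 2, with visits on schedule, every direction $\dot\vartheta$ satisfies*
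$$
\mathcal I(\dot\vartheta)=\mathcal I^\circ(\dot\vartheta)+E\Big[\big\{\langle\dot\alpha_{12},\widetilde W\rangle\lambda_u+\langle\dot\alpha_{23},\widetilde W\rangle\lambda_v\big\}^2\Big]. \tag{3}
$$

The last term is what remains if the law of $J$ given $(I,S_0,U,V)$ is left unspecified. Thus, for later follow-up, model (1) supplies no first-order information beyond the fact that covariates act through two risk scores. This holds for any number of visits.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) If $\dot\alpha_{12}$ and $\dot\alpha_{23}$ lie in the span of $\alpha_{12}$ and $\alpha_{23}$, then $\mathcal I(\dot\vartheta)=\mathcal I^\circ(\dot\vartheta)$. Equality holds in every direction if $(U,V,S_0)$ determines $W$.*

*(b) If $E(W\mid U,V,S_0)$ is affine in $(U,V)$ within each baseline group, as it is for Gaussian covariates, then $\mathcal B(\sigma^2)=\mathcal B^\circ(\sigma^2)$.*

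*(c) For any $w$ with $\psi=\langle w,\alpha_{23}\rangle\ne0$,*
$$
\mathcal B(\psi)\ge\frac{\psi^2}{\rho\operatorname{var}(V\mid S_0=2)},
$$
*and $\mathcal B(\psi)=\infty$ if $\rho=0$.*

*(d) Along any sequence of random-visit designs with $\eta\to0$, the lower limit of the variance bounds for any smooth $\psi(\vartheta)$ is at least $\mathcal B(\psi)$.*

By (b), observing both transitions in the same participants does not improve the bound for the parameter that describes their dependence. By (c), the asymptotic relative precision of every nonzero MCI-to-AD coefficient is limited by the number enrolled with MCI. By (d), these limits persist approximately when visit times have smooth densities concentrated near the schedule.

An infinite variance bound does not exclude a rate just slower than $n^{-1/2}$. The next theorem shows that the loss in minimax risk is much greater. Fix $\sigma$, baselines $H_{12}$ and $H_{23}$, a unit vector $w_0$, and small constants $r_0,\eta_0>0$. Let $\mathcal P$ be the class in which:

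- $\alpha_{jk}=a_{jk}w_0$ with $|a_{jk}|\le r_0$;
- the first baseline is $H_{12}$ and the second is $H_{23}+g$, where $g\in C^1$, $\sup|g'|\le r_0$, and $g=0$ within distance $\eta_0$ of every $t_q$.

For $n$ independent participants, define
$$
R_n=\inf_{\hat\alpha_{23}}\sup_{\mathcal P}E\|\hat\alpha_{23}-\alpha_{23}\|.
$$
Condition 3 asks mainly that $\langle w_0,W\rangle$ have an exponential moment and that $h_{12}\not\equiv h_{23}$ between successive visits. Condition 2 is not needed.

**Theorem 2.** *Under Conditions 1 and 3, there is a constant $C$, not depending on $n$, $\rho$ or the law of the visit times, such that the following hold.*

*(a) With $N=16+(\eta^2+n^{-1})^{-1}$,*
$$
R_n\ge C^{-1}\Big[n\rho+(1+n\eta^2)\exp\big\{C(\log N\log\log N)^{1/2}\big\}\Big]^{-1/2}.
$$
*In particular, if $\rho=\eta=0$, then $n^aR_n\to\infty$ for every $a>0$.*

*(b) If $Q\ge2$ and the deviations $\tau_q-t_q$, $1\le q\le Q$, are independent, identically distributed, centered and bounded by $\eta_0$, then*
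$$
R_n\le C(1+n\rho+n\eta^2)^{-1/2}.
$$

In the setting of (b), the two bounds agree up to a factor $n^{o(1)}$. The lower bound applies to every class containing $\mathcal P$. If $w_0$ is the first eigenfunction of the image, it bounds the $L_2$ risk for $\beta_{23}$. The functional coefficients then have a single principal component, so neither smoothness assumptions nor better dimension reduction can remove the obstruction.

## 5. Examples

The first proposition separates these limits from failures of identification.

**Proposition 1.** *Assume Condition 1, with visits on schedule.*

*(a) Suppose that Condition 2 holds, $\rho=0$, and $W=X$ takes finitely many values with distinct pairs $(U,V)$. Then every $\gamma_{23}'$ near $\gamma_{23}$ gives the same law of $O$, with a suitable baseline $H_{23}'$.*

*(b) If Condition 2 holds and $\alpha_{12}=\alpha_{23}=0$, then $\sigma$ is not identified, whatever the value of $\rho$.*

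*(c) If $\rho<1$ and $W$ has full support given $S_0=1$, then $\alpha_{23}$ is identified.*

For example, (a) applies to a CN cohort whose only covariate is a binary genotype with a nonzero effect. With a nondegenerate Gaussian image as the covariate, (c) gives identification and Theorem 2 still rules out polynomial rates.

The law of the random effect matters. If $\sigma=0$ and $Q\ge2$, the probability of remaining in state 2 from $t_1$ to $t_2$ is $\exp[-e^V\{H_{23}(t_2)-H_{23}(t_1)\}]$, an ordinary binary regression. A gamma frailty also behaves differently.

**Proposition 2.** *Let $e^b$ instead have a known gamma distribution with mean one, and retain the rest of Condition 1. Suppose that $Q\ge2$, $\rho=\eta=0$, and $(U,V)$ has a positive density on $\mathbb R^2$. In the direction $\dot\alpha_{23}=\alpha_{23}$, with all other components zero, the right side of (3) is zero but $\mathcal I(\dot\vartheta)>0$.*

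## 6. Discussion

In model (1), uniform polynomial rates for the MCI-to-AD effect require participants enrolled with MCI or variation in the visit times. ADNI has both, so our results do not contradict the fixed-design rate of Qi, Kang and Gu. They show that any uniform version of it must deteriorate as these two features disappear. For prevention cohorts, Theorem 2(b) suggests staggering visits deliberately.

Several limitations remain. The upper bound is proved only for $\mathcal P$, and the exact subpolynomial factor is open. The least favorable parameters in Theorem 2 have small covariate effects. The constants depend on the schedule, and we have not assessed their practical size. Time-dependent covariates and larger state spaces are not covered.

## Supplementary Material

Constants $C$ may change from line to line. They never depend on the integer $m$ used below.

### S.1. Conditions

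**Condition 1.** $E\|W\|^2<\infty$, $\sigma>0$, and $h_{12},h_{23}$ are positive and continuous on $[0,\tau]$.

**Condition 2.** For each $i$, the function $H_{23}\circ H_{12}^{-1}$ is nowhere real analytic on some open subinterval of $(H_{12}(t_{i-1}),H_{12}(t_i))$.

**Condition 3.** The laws of $W$ given $S_0=1$ and given $S_0=2$ are fixed. Under each, $\xi=\langle w_0,W\rangle$ satisfies $Ee^{|\xi|}<\infty$ and $P(\xi\ne0)>0$. Also $2r_0\le\min h_{23}$, $3\eta_0<\min_i(t_i-t_{i-1})$, and $H_{12}-H_{23}$ is nonconstant on each $(t_{i-1}+\eta_0,t_i-\eta_0)$.

To see that Condition 2 is generic, take a $C^\infty$ function $\varphi$ that vanishes near every $H_{12}(t_q)$ and is nowhere analytic on part of each intervening interval. On any subinterval of those parts with rational endpoints, $H_{23}\circ H_{12}^{-1}+\epsilon\varphi$ is analytic for at most one $\epsilon$. Hence $H_{23}+\epsilon\varphi\circ H_{12}$ satisfies Condition 2 for all but countably many $\epsilon$.

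### S.2. Lemmas

**Lemma 1.** *Under Condition 1, every submodel is differentiable in quadratic mean. Given $W$, $S_0$ and the visit times, its Fisher information is at most*
$$
2(\dot\sigma/\sigma)^2+\sum_{jk}\sup_t\big\{\langle\dot\alpha_{jk},W\rangle+\dot H_{jk}'(t)/h_{jk}(t)\big\}^2 .
$$

*Proof.* If $b$ and the whole path were observed, the score would be $\dot\sigma(b^2-\sigma^2)/\sigma^3$ plus the integrals of the expressions in braces against the two counting-process martingales. These three terms are orthogonal, and each transition occurs at most once. The observed score is their conditional expectation, which gives the bound.

The conditional probabilities of the possible values of $(I,J)$ are positive and continuously differentiable in $\epsilon$. The bound is locally uniform, so the information is continuous in $\epsilon$. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). ∎

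The next lemma is a special case of Borel's theorem.

**Lemma 2.** *Let $G_1,\dots,G_p$ be entire functions of finite order and $D_1,\dots,D_p$ distinct reals. If $\sum_qG_q(z)\exp(-D_qe^z)\equiv0$, then every $G_q\equiv0$.*

*Proof.* Otherwise take a nontrivial relation of this form with the fewest terms, necessarily at least two. Differentiate it and eliminate the first term. This gives a shorter relation with finite-order coefficients
$$
G_1G_q'-G_1'G_q-(D_q-D_1)e^zG_1G_q,
$$
which must all vanish. Hence $G_2/G_1$ is a nonzero multiple of $\exp\{(D_2-D_1)e^z\}$. This function has infinite order, whereas an entire quotient of finite-order entire functions has finite order. ∎

Let $k(y)=E\exp\{2(y+b)-e^{y+b}\}$. Fourier inversion gives
$$
k(y)=\frac1{2\pi}\int e^{-\mathrm i\omega y}\,\Gamma(2+\mathrm i\omega)\,e^{-\sigma^2\omega^2/2}\,d\omega, \tag{4}
$$
so $k$ is entire. By Cauchy's estimate, $|k^{(j)}|/j!\le C2^{-j}$ on each compact set.

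**Lemma 3.** *Let the $D_q$ be finitely many distinct reals, and let $\mathcal E$ be a nondegenerate compact interval on which every $x+D_q>0$. For $m\ge2$ and real coefficients $c=(c_{qj})$, put*
$$
\Phi_q=\sum_{j=0}^mc_{qj}\frac{k^{(j)}}{j!},\qquad
\Psi_c(x)=\sum_q\frac{\Phi_q\{\log(x+D_q)\}}{(x+D_q)^2}.
$$
*Then $\sup_{\mathcal E}|\Psi_c|\ge m^{-Cm}\max_{q,j}|c_{qj}|$.*

*Proof.* Normalize so that $\max|c_{qj}|=1$, and fix $q$ attaining the maximum. Put $\zeta=\sup_{\mathcal E}|\Psi_c|$. It suffices to treat large $m$, since coefficients may be padded with zeros.

*Step 1: isolating one term.* We use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). Let a family of holomorphic functions on a planar domain be uniformly bounded on compact sets. For each nondegenerate arc and each compact set, there are $C,\theta>0$ such that a bound $\zeta$ on the arc implies a bound $C\zeta^\theta$ on the compact set.

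The functions $\Psi_c$ lift to such a family on the universal cover of $\mathbb C\setminus\{-D_{q'}\}_{q'}$, which is conformally a disc or the plane. Continue $\Psi_c$ from $\mathcal E$ along a loop winding once around $-D_q$ and around no other singular point. Its value changes by
$$
(x+D_q)^{-2}\{\Phi_q(y+2\pi\mathrm i)-\Phi_q(y)\},\qquad y=\log(x+D_q).
$$
Thus the entire function $\Theta(y)=\Phi_q(y+\pi\mathrm i)-\Phi_q(y-\pi\mathrm i)$ is $O(\zeta^\theta)$ on a fixed segment. A second application gives
$$
\zeta_1:=\sup_{|y|\le1}|\Theta(y)|\le C\zeta^{\theta'}
$$
for some $\theta'>0$. It remains to show that $\zeta_1\ge m^{-Cm}$.

*Step 2: bounding that term below.* By (4) and the reflection formula,
$$
\Theta(y)=\int e^{-\mathrm i\omega y}P(\omega)R(\omega)e^{-\sigma^2\omega^2/2}\,d\omega,
$$
where
$$
P(\omega)=\sum_{j=0}^m\frac{c_{qj}(-\mathrm i\omega)^j}{j!},\qquad
R(\omega)=\frac{\sinh(\pi\omega)\Gamma(2+\mathrm i\omega)}{\pi}=\frac{-\mathrm i}{\Gamma(-1-\mathrm i\omega)}.
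$$
The function $R$ is entire of order one, so its Taylor coefficients satisfy $|R_l|\le Cl^{-3l/4}$ for $l\ge1$. On the real line $|R(\omega)|\le e^{\pi|\omega|}$, and $R$ has no zero in $[1,2]$.

Let $\|P\|\ge1/m!$ be the sum of the absolute values of the coefficients of $P$. Expansion in Legendre polynomials on $[1,2]$ gives
$$
T:=\int|P|^2|R|^2e^{-\sigma^2\omega^2/2}\,d\omega\ge C_1^{-m}\|P\|^2 .
$$
Cauchy's estimate gives
$$
\Big|\int\omega^lPRe^{-\sigma^2\omega^2/2}\,d\omega\Big|=|\Theta^{(l)}(0)|\le l!\,\zeta_1 .
$$
In $T$, expand the factor $\overline{R(\omega)}=\sum_l\overline{R_l}\,\omega^l$. The terms with $l\le8m$ contribute at most $C(9m)!\,\|P\|\zeta_1$. For the others, use $l+2m\le5l/4$ and
$$
\int\max(1,|\omega|)^pe^{\pi|\omega|-\sigma^2\omega^2/2}\,d\omega\le(Cp)^{p/2}.
$$
Their total is at most $\|P\|^2\sum_{l>8m}C^ll^{-l/8}\le(C/m)^m\|P\|^2$. For large $m$, this is less than half the lower bound on $T$. Hence $\zeta_1\ge C^{-m}\|P\|/(9m)!\ge m^{-Cm}$. ∎

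### S.3. Proof of Theorem 1

*Step 1: decomposing the score.* Let $\mathcal T$ be the space of square-integrable functions $f(U,V,S_0,I,J)$ with $E(f\mid U,V,S_0,I)=0$. Given $(U,V,S_0)$, the covariate $W$ is independent of $(I,J)$. Therefore $E(f\mid O^\circ)=0$ for $f\in\mathcal T$.

The score of a submodel is $s^\circ+s'$, where $s^\circ$ is the score of $O^\circ$ and $E(s'\mid O^\circ)=0$. The term $s'$ equals $\langle\dot\alpha_{12},W\rangle\lambda_u+\langle\dot\alpha_{23},W\rangle\lambda_v$ plus a function of $(U,V,S_0,I,J)$. Put $s_{\mathcal T}=E(s'\mid U,V,S_0,I,J)\in\mathcal T$. Then
$$
s'-s_{\mathcal T}=\langle\dot\alpha_{12},\widetilde W\rangle\lambda_u+\langle\dot\alpha_{23},\widetilde W\rangle\lambda_v .
$$
The terms $s^\circ$, $s'-s_{\mathcal T}$ and $s_{\mathcal T}$ are orthogonal. So the information of the submodel is the right side of (3) plus $Es_{\mathcal T}^2$.

Adding $g\in C_c^\infty(t_{i-1},t_i)$ to $\dot H_{23}$ leaves $\dot\vartheta$ unchanged and adds a score $s_g\in\mathcal T$. It therefore suffices to prove that these scores span a dense subspace of $\mathcal T$.

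Let $f\in\mathcal T$ be orthogonal to all of them. It vanishes when $S_0=2$ or $I=Q+1$, since $J$ is then determined. So assume $\rho<1$, fix $i\le Q$, and work given $S_0=1$. Let $\mu$ be the law of $(U,V)$. Write $f_j(u,v)=f(u,v,1,i,j)$ and $d_q=f_{q+1}-f_q$ for $i\le q\le Q$. We show that every $d_q=0$, which forces $f=0$ on $\{I=i\}$.

*Step 2: integrability.* Put $A=e^{u+b}$, $B=e^{v+b}$ and $\omega_x(u,v)=E_b\{ABe^{-x(A+B)}\}$. Given $b$, the two transition times have density
$$
AB\,h_{12}(s)h_{23}(t)\exp[-AH_{12}(s)-B\{H_{23}(t)-H_{23}(s)\}],\qquad s<t.
$$
Hence, for some $C_0\ge1$, we have $P(I=i,J=j\mid u,v)\ge C^{-1}\omega_{C_0}(u,v)$ for all $j\ge i$. For $j=Q+1$, this also uses $Be^{-B}\le1$. Consequently
$$
\int d_q^2\,\omega_{C_0}\,d\mu<\infty. \tag{5}
$$

For $x>0$, let $\ell=\log(x/C_0)$ and $Y(b)=ABe^{-C_0(A+B)}\le1$. A Gaussian shift and the Cauchy–Schwarz inequality give
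$$
\omega_x=e^{-2\ell}EY(b+\ell)=e^{-2\ell}E\big\{Y(b)e^{\ell b/\sigma^2-\ell^2/(2\sigma^2)}\big\}\le C_x\,\omega_{C_0}^{1/2}.
$$
Thus $\int|d_q|\,\omega_x\,d\mu<\infty$ for every $x>0$. With $D_q=H_{23}(t_q)-H_{23}(t_i)\ge0$, the Laplace transform
$$
\Omega(x,y)=\sum_{q=i}^Q\int d_q\,E_b\big\{ABe^{-Ax-B(y+D_q)}\big\}\,d\mu
$$
converges absolutely and is real analytic on $(0,\infty)^2$.

*Step 3: from a curve to the quadrant.* Differentiating (2) and summing by parts over $J$, we find that $E(fs_g)=0$ means
$$
\int g(s)\,\Omega\{H_{12}(s),H_{23}(t_i)-H_{23}(s)\}\,dH_{12}(s)=0 .
$$
Since $g$ is arbitrary, Condition 2 shows that $\Omega$ vanishes on the graph of a continuous, nowhere analytic function.

The derivative $\partial_y\Omega$ vanishes on this graph too. Otherwise the analytic implicit function theorem would make part of the graph analytic. By induction, all $\partial_y^l\Omega$ vanish there. So $\Omega$ vanishes on every vertical half-line through the graph, and hence on the whole quadrant.

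Let $\mu_r$ be the conditional law of $V$ given $U-V=r$, and let $\phi_\sigma$ be the density of $b$. Apply uniqueness of Laplace transforms, and change coordinates from $(A,B)$ to $r=\log(A/B)$ and $z=\log B$. For almost every $r$ and Lebesgue-almost every real $z$, we obtain
$$
\sum_{q=i}^QG_q(z)\exp(-D_qe^z)=0,\qquad G_q(z)=\int d_q(v+r,v)\,\phi_\sigma(z-v)\,\mu_r(dv). \tag{6}
$$

*Step 4: separating the visits.* Restricting the expectation to $|v+b|\le1$ gives
$$
\omega_{C_0}(v+r,v)\ge c_r\int_{-1}^1\phi_\sigma(z-v)\,dz\ge c_r'\,e^{-v^2/(2\sigma^2)}
$$
with $c_r,c_r'>0$. By (5), $d_q(v+r,v)e^{-v^2/(4\sigma^2)}$ is therefore $\mu_r$-integrable for almost every $r$. For complex $z$,
$$
|\phi_\sigma(z-v)|\le Ce^{|z|^2/(2\sigma^2)}e^{-v^2/(4\sigma^2)}.
$$
So each $G_q$ is entire of order at most two, and (6) holds throughout $\mathbb C$. Lemma 2 gives $G_q\equiv0$.

On the imaginary axis, $G_q$ is a nonzero factor times the Fourier transform of the finite signed measure $d_q(v+r,v)e^{-v^2/(2\sigma^2)}\mu_r(dv)$. This measure is thus zero, and $d_q=0$ almost surely. ∎

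### S.4. Proof of Theorem 2

We first rescale $\alpha_{23}$ and adjust the baseline so that the probabilities (2) agree to high order in the risk score. We then bound the Hellinger distance and choose the order. The last step proves (b).

*Step 1: matching Taylor coefficients.* Fix $m\ge2$ and an interval $(t_{i-1},t_i)$. Put $x(s)=H_{12}(s)-H_{23}(s)$ and $D_q=H_{23}(t_q)$ for $q\ge i$. Then $x(s)+D_q>0$ on $[t_{i-1},t_i]$.

Choose a smooth $\chi\ge0$, supported in $(t_{i-1}+\eta_0,t_i-\eta_0)$, that equals one on a compact interval where $x$ is nonconstant. With $\Psi_c$ as in Lemma 3, let $g_c(s)=\chi(s)\Psi_c\{x(s)\}$. The bound following (4) gives $\|g_c\|_{C^1}\le C\|c\|$, where $\|c\|$ is the Euclidean norm. Define
$$
F_q(z;\delta,c)=\int_{t_{i-1}}^{t_i}e^zK\big[e^zH_{12}(s)+e^{(1+\delta)z}\{H_{23}(t_q)-H_{23}(s)-g_c(s)\}\big]\,dH_{12}(s).
$$

Take complex $|z|\le1/2$, $0\le\delta\le1$, and $\|c\|$ below a constant that ensures $\sup|g_c'|\le r_0$. The argument of $K$ then has nonnegative real part, where $|K^{(l)}|\le Ee^{(l+1)b}$. Thus $F_q$ is holomorphic in $z$, and its derivatives of order at most two in $(\delta,c)$ are uniformly bounded.

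Let $\mathcal J(\delta,c)$ collect the Taylor coefficients of orders $0,\dots,m$ of $F_q(\cdot\,;\delta,c)-F_q(\cdot\,;0,0)$, for all $q\ge i$. It is a real vector of the same dimension as $c$. With $\mathbf G=\partial_c\mathcal J(0,0)$, Cauchy's estimate gives
$$
\|\mathcal J(\delta,c)-\mathbf Gc\|\le C2^m(\delta+\|c\|^2). \tag{7}
$$
The derivative of $F_q$ at $(0,0)$ in the direction $c$ is
$$
\int\{x(s)+D_q\}^{-2}\,k[z+\log\{x(s)+D_q\}]\,g_c(s)\,dH_{12}(s).
$$
Hence $\mathbf G$ is a Gram matrix, with $c^{\mathsf T}\mathbf Gc=\int\chi\,\Psi_c(x)^2\,dH_{12}$.

If $\max|c_{qj}|=1$, then $\Psi_c\{x(s)\}$ is uniformly bounded and uniformly Lipschitz in $s$. The last integral is therefore at least a constant times the cube of the supremum of $|\Psi_c\{x(s)\}|$ on the chosen compact interval. Lemma 3 gives $\|\mathbf G^{-1}\|\le m^{Cm}$.

By (7), the continuous map $c\mapsto c-\mathbf G^{-1}\mathcal J(\delta,c)$ has norm at most $A_m(\delta+\|c\|^2)$, where $A_m=m^{Cm}$. It preserves the ball of radius $2A_m\delta$ if $4A_m^2\delta\le1$ and that ball is admissible. Brouwer's theorem then gives a zero of $\mathcal J(\delta,\cdot)$ in the ball.

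We add the resulting functions $g_c$ over $i$. They do not interact, because each vanishes at every visit. We conclude that there is $\kappa=m^{Cm}$ with the following property. For every $0\le\delta\le1/\kappa$, some $g$ allowed in $\mathcal P$ has $\sup|g'|\le r_0\kappa\delta$, and for all $i\le q$,
$$
F_{iq}\{z,(1+\delta)z;\,H_{23}+g\}-F_{iq}(z,z;\,H_{23}) \tag{8}
$$
has a zero of order at least $m+1$ at $z=0$. The difference (8) is $O(\kappa\delta)$ on $|z|\le1/2$. By the Schwarz lemma, its modulus there is at most $C\kappa\delta|2z|^{m+1}$.

*Step 2: the Hellinger distance.* Let $0<\epsilon\le r_0/2$. Define two members of $\mathcal P$:

- $P_0$ has $a_{12}=a_{23}=\epsilon$ and second baseline $H_{23}$;
- $P_1$ has $a_{12}=\epsilon$, $a_{23}=(1+\delta)\epsilon$ and second baseline $H_{23}+g$.

Put $z=\epsilon\xi$ and $\Delta=\max_q|\tau_q-t_q|$. Let $d_H^2=\sum(p_1^{1/2}-p_0^{1/2})^2$ compare the two conditional laws of $(I,J)$ given $W$, $S_0$ and the visit times. We claim that
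$$
d_H^2\le C\kappa^2\delta^2\big(|2z|^{2m+2}+\Delta^2\big)+\delta^2z^2\,\mathbb 1(S_0=2). \tag{9}
$$

Lemma 1, applied along the segment joining the two parameters, gives $d_H^2\le C\delta^2(z^2+\kappa^2)$. This proves (9) if $|z|>1/2$ or $\Delta>\eta_0$. So suppose $|z|\le1/2$ and $\Delta\le\eta_0$, in which case $g(\tau_q)=0$ for all $q$.

If $S_0=2$, the conditional law does not involve $g$, and Lemma 1 gives $d_H^2\le\delta^2z^2$.

If $S_0=1$, the law of $I$ is the same under $P_0$ and $P_1$. The two integrands in (2) differ by $O(\kappa\delta)$, as do their derivatives in $t_q$. Replacing the scheduled times by the actual times therefore changes (8) by at most $C\kappa\delta\Delta$. Each cell probability thus changes by at most $C\kappa\delta(|2z|^{m+1}+\Delta)$. The cell probabilities are bounded away from zero in this case, which proves (9).

*Step 3: choice of constants.* Condition 3 gives $E|\xi|^{2m+2}\le C(3m)^{2m+2}$. Take
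$$
m=\big\lceil(\log N/\log\log N)^{1/2}\big\rceil,\qquad \epsilon=\min(r_0,1/6)\,m^{-1}N^{-1/(2m+2)}.
$$
Then $E|2z|^{2m+2}\le C/N\le C(\eta^2+n^{-1})$. By (9),
$$
nEd_H^2\le C(\delta\epsilon)^2\Lambda,\qquad\Lambda=n\rho+(1+n\eta^2)\kappa^2/\epsilon^2 .
$$
Choose $\delta$ so that $\delta\epsilon=c_1\Lambda^{-1/2}$, with $c_1\le1$ a small constant. Then $\delta\le1/\kappa$, as required, and the total variation distance between $P_0^n$ and $P_1^n$ is at most $(nEd_H^2)^{1/2}\le1/2$.

Every estimator therefore has error at least $\delta\epsilon/2$ with probability at least $1/4$ under one of the two laws. Finally,
$$
\log(\kappa^2/\epsilon^2)\le C(m\log m+m^{-1}\log N)\le C(\log N\log\log N)^{1/2}.
$$
This proves (a).

*Step 4: the upper bound.* Choose $C_2$ so that $P(0<|\xi|\le C_2\mid S_0)>0$ in both groups, and put $Z=\operatorname{sign}(\xi)\mathbb 1(|\xi|\le C_2)$.

The mean of $Z\,\mathbb 1(I=1)$ is a known function of $a_{12}$ in group 1, and of $a_{23}$ in group 2. Both functions have derivative at least $C^{-1}$. Estimate each group mean using the weights $\mathbb 1(S_0=s)/P(S_0=s)$, project onto its range, and invert. This estimates $a_{12}$ with mean error $O[\{n(1-\rho)\}^{-1/2}]$ and $a_{23}$ with mean error $O\{(n\rho)^{-1/2}\}$. It proves (b) when $\rho\ge1/2$.

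Now suppose $\rho<1/2$ and $\eta>0$. Let $D=\tau_1-t_1$, so that $ED^2\ge\eta^2/Q$. Define
$$
Y=\frac{DZ\,\mathbb 1(I=2,J>2)}{ED^2}.
$$
Its second moment is at most $Q/\eta^2$. Since $D$ is centered and independent of $(W,\tau_2)$, equation (2) gives, in group 1,
$$
EY=-\frac1{ED^2}\,E\Big(DZ\int_{t_1}^{\tau_1}e^UK\big[e^UH_{12}(s)+e^V\{H_{23}(\tau_2)-H_{23}(s)\}\big]\,dH_{12}(s)\Big).
$$
This expression does not involve $g$, which vanishes at $s$ and at $\tau_2$. Its derivative in $a_{12}$ is bounded. Its derivative in $a_{23}$ is at least $C^{-1}$, because $K'<0$ and $\tau_2-s\ge\eta_0$.

Substituting the estimate of $a_{12}$ and inverting as before estimates $a_{23}$ with mean error $O\{(n\eta^2)^{-1/2}\}$. The best of the two estimators of $a_{23}$ and the constant zero satisfies (b). ∎

### S.5. Proofs of Corollary 1 and the propositions

*Proof of Corollary 1.* In (a), the last term of (3) vanishes.

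For (b), take any $\dot\vartheta$ and condition its first-exit score on $(U,V,S_0,I)$. This replaces $\langle\dot\alpha_{12},W\rangle$ in group 1, and $\langle\dot\alpha_{23},W\rangle$ in group 2, by affine functions of $(U,V)$. Their intercepts can be absorbed into $\dot H_{12}$ and $\dot H_{23}$. The result is the first-exit score of a direction $\dot\vartheta'$ that has the same $\dot\sigma$ and is covered by (a). Thus
$$
\mathcal I(\dot\vartheta')=\mathcal I^\circ(\dot\vartheta')\le\mathcal I^\circ(\dot\vartheta),
$$
so $\mathcal B(\sigma^2)\ge\mathcal B^\circ(\sigma^2)$. The reverse inequality follows from $\mathcal I\ge\mathcal I^\circ$.

For (c), take $\dot\alpha_{23}=\alpha_{23}$ and $\dot H_{23}=-E(V\mid S_0=2)H_{23}$, with all other components zero. If $\rho=0$, take $\dot H_{23}=0$. Then $\dot\psi=\psi$, and the first-exit score vanishes in group 1. Part (a) and Lemma 1 give $\mathcal I\le\rho\operatorname{var}(V\mid S_0=2)$.

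For (d), fix a submodel. Its information given the visit times is bounded, and is continuous at the schedule, by Lemma 1 and dominated convergence. Its information therefore converges to the scheduled value as $\eta\to0$. Now take the supremum over submodels. ∎

*Proof of Proposition 1.* Suppose $W$ has finite support with distinct pairs $(U,V)$. The conditional law of $J$ given $(W,S_0,I)$ is then a point in a finite product of open simplices, whose tangent space, expressed in scores, is $\mathcal T$. By Section S.3, finitely many scores $s_{g_l}$ form a basis of $\mathcal T$.

For $\vartheta'$ near $\vartheta$, obtain baselines with the required visit values by adding multiples of fixed smooth functions. The implicit function theorem gives a further small perturbation $\sum_lc_lg_l$ of the second baseline that restores the conditional law of $J$.

For (a), change only $\gamma_{23}$, which does not affect the law of $O^\circ$. For (b), apply the argument with $W=0$. Change $\sigma$ and adjust each $H_{jk}(t_q)$ so that $L\{H_{jk}(t_q)\}$ is unchanged.

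For (c), condition on $W$, $b$ and $S_0=1$. The probability of $J=1$ lies between
$$
\big(1-e^{-AH_{12}(t_1/2)}\big)\big(1-e^{-B\{H_{23}(t_1)-H_{23}(t_1/2)\}}\big)
\quad\text{and}\quad
\big(1-e^{-AH_{12}(t_1)}\big)\big(1-e^{-BH_{23}(t_1)}\big).
$$
Integrating over $b$ shows that $P(J=1\mid I=1,W,S_0=1)$ lies between two positive constant multiples of $\min(1,e^V)$.

If two parameter values give the same law, full support therefore implies that $\min(\langle\alpha_{23},w\rangle,0)-\min(\langle\alpha_{23}',w\rangle,0)$ is bounded in $w$. Rescaling $w$ shows that it is zero. Replacing $w$ by $-w$ then gives $\alpha_{23}=\alpha_{23}'$. ∎

*Proof of Proposition 2.* The right side of (3) vanishes because $\rho=0$ and $\langle\alpha_{23},\widetilde W\rangle=0$.

For shape parameter $\nu$, we have $K(x)=(1+x/\nu)^{-\nu-1}$. Put $a(v)=1+e^v\{H_{23}(t_2)-H_{23}(t_1)\}/\nu$. By (2), all baselines with the given visit values satisfy
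$$
F_{1,2}(u,v)=a(v)^{-\nu}F_{1,1}\{u-\log a(v),\,v-\log a(v)\}. \tag{10}
$$
The derivatives of $(F_{1,1},F_{1,2})$ along baseline perturbations that vanish at the visits obey the same linear relation.

If $\mathcal I(\dot\vartheta)=0$, a sequence of such derivatives converges almost everywhere to $-v\partial_v(F_{1,1},F_{1,2})$. The change of variables in (10) is a diffeomorphism onto its image. So the limit satisfies (10) almost everywhere, and everywhere by continuity. At $v=0$ its left side is zero. Its right side is not, because $a(0)>1$ and $\partial_vF_{1,1}<0$. This is a contradiction. ∎

## References

An, M. Y. (2004). Likelihood-based estimation of a proportional-hazard, competing-risk model with grouped duration data. EconWPA working paper 0407013.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

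Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica* 20, 357–396.

Brinch, C. N. (2011). Non-parametric identification of the mixed proportional hazards model with interval-censored durations. *Econometrics Journal* 14, 343–350.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86, 1771–1817.

Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2024). Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data. *Biometrika* 111. arXiv:2209.07708.

Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *Review of Economic Studies* 61, 607–629.

Kalbfleisch, J. D. and Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. *Journal of the American Statistical Association* 80, 863–871.

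Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Qi, C., Kang, K. and Gu, Y. (2026). Semiparametric functional multistate modeling of Alzheimer's disease progression with imaging biomarkers. arXiv:2608.06734.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* 71, 1579–1589.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
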